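# Exact Certification Exponents for Fixed-Benchmark LLM Leaderboards with Discrete Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard certifies that one large language model (LLM) beats another by rerunning a fixed benchmark whose items have different, unknown score distributions. We determine how much evidence such runs contain. The setting is $N$ independent, equally weighted items with scores in a fixed finite set, a bounded number of runs per item, and no side information about individual items. We construct an $e$-process, a ratio of two nonparametric mixture likelihoods, that is valid after every query under adaptive sampling of the shuffled items. On every benchmark, any other $e$-process exceeds it by more than a polynomial factor in $N$ only with small probability, and a polynomial factor is unavoidable. For large benchmarks with a nondegenerate limiting item population, we find the exact exponent of the smallest error level at which any adaptive procedure can certify an advantage within a given budget. The exponent solves a rate–distortion problem. It is attained by stopping each item separately and multiplying per-item factors with a common stake. Test supermartingales over complete replicates can fall strictly short: in one example two replicates suffice, while every such supermartingale needs at least five.

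## 1 Introduction

LLM scores change from run to run, so a difference between two leaderboard averages needs a statistical certificate. Gao et al. (2026) formulate this as a test of a *benchmark-average null*. Each item has its own unknown distribution, and the null restricts only the average of their means. Their procedure, BB-EDGE, multiplies empirical-Bernstein factors over independent blocks and complete replicates, with stakes proportional to block weights. They prove that it is valid and that proportionality is necessary within their linear-drift construction.

Three questions remain. How much evidence can *any* procedure extract from a few runs? Does factorization lose some of it? Can evidence be monitored efficiently between replicates, while the evaluator chooses which items to rerun? Classical sequential theory does not answer them, because it samples a fixed number of distributions many times each. A benchmark has thousands of distributions and a handful of observations from each, so none of them is ever learned.

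In this paper we answer these questions for discrete scores. Once the items are shuffled, the likelihood of the data is a permanent. We show that its maximum over the null equals, up to a polynomial factor, an exponentially tilted nonparametric maximum likelihood. This one comparison yields both a procedure and a converse that applies to all procedures.

Our contributions, for independent, equally weighted, anonymous items with finitely many outcomes and boundedly many runs, are as follows:

1. We give an $e$-process that can be monitored after every query. It is optimal up to a polynomial factor on every benchmark, for every sampling rule, at all times simultaneously (Theorem 1).
2. We find the exact large-benchmark certification exponent, both for complete replicates and for fully adaptive evaluation. Factorization with a common stake attains it (Theorem 2).
3. We show that the usual change-of-measure exponent can be strictly larger than the true one, and that every supermartingale over complete replicates can have a strictly smaller one (Theorem 3).

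## 2 Related Work

**Fixed-Benchmark Inference.** Gao et al. (2026) build on the betting bounds of Waudby-Smith and Ramdas (2024). Average nulls also arise in stratified sequential testing (Spertus et al., 2024; Hait, 2026). Hsu and Shekhar (2026) derive growth-optimal one-step factors when the item probabilities are known, and then substitute predictions. Cheng et al. (2026) study interval-width rates under a fixed budget, and Ye (2026) constructs confidence regions for fixed-benchmark binomial mixtures. For one binary run our exponent reduces to that of Hoeffding (1963). To our knowledge it has not been determined for repeated or adaptive runs.

**Anonymous Observations.** Universal testing by types goes back to Hoeffding (1965). The closest exponent result is that of Chen and Wang (2019), for anonymous sensors with finitely many known distributions and a fixed design. Here the null is composite and sampling is adaptive. Our permanent bounds use the same mechanism as the approximation of low-rank permanents for profile maximum likelihood by Anari et al. (2021). We also use mixture-likelihood duality (Lindsay, 1983) and rate–distortion duality (Blahut, 1972). For a different estimation problem, Lee and Valiant (2021) reduce full adaptivity to per-coin adaptivity up to constant factors.

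**Anytime-Valid Inference.** Our validity argument follows universal inference (Wasserman et al., 2020), with the volume argument for universal portfolios (Cover, 1991; Blum and Kalai, 1999). The supermartingale converse uses the fork-convexity idea of Ramdas et al. (2022). Change-of-measure bounds for labelled distributions are due to Chernoff (1959) and Garivier and Kaufmann (2016).

## 3 Statistical Framework for Optimal Certification

**Evaluation by Queries.** A benchmark has $N$ equally weighted *units*, each an item or a block such as a dialogue. A query reruns one unit and returns a letter from a set $\mathcal X$ of size $q\ge2$. The letter may record the scores of all $L$ models on all turns of the unit, so dependence within a unit and across models is unrestricted. Unit $i$ has an arbitrary unknown law $P_i$, and we write $\mathbf P=(P_1,\dots,P_N)$.

**Certified Edges.** Fix a direction $a\to b$ and a margin $\tau$. Let $\phi(x)$ be the score difference recorded in $x$, minus $\tau$, and let $m(P)=\sum_xP(x)\phi(x)$. The benchmark is *null* if
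$$\sum_{i=1}^N m(P_i)\le0 .$$
A procedure is valid at level $\alpha$ if, on every null benchmark, it ever certifies the edge with probability at most $\alpha$. An $e$-process is a nonnegative process whose expectation at every stopping time is at most one on every null benchmark.

**Anonymous Units.** The units are placed in a uniformly random hidden order. A *sampling rule* chooses the next position from past outcomes and an independent seed. Time $t$ counts queries, and the filtration is generated by the seed and the first $t$ queries.

This makes precise what "best possible" means. A competitor may know the multiset $\{P_1,\dots,P_N\}$, but not which unit has which law. Any procedure that is valid without shuffling is a competitor, with its performance averaged over orderings. For a procedure that treats the units symmetrically, shuffling changes nothing.

## 4 Methodology

We build the procedure in three steps.

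**Profiles.** Suppose each unit is queried at most $R$ times. Its record is summarized by its vector of letter counts, which lies in
$$\mathcal K=\{k\in\mathbb N^{\mathcal X}:|k|\le R\},\qquad d=|\mathcal K|=\tbinom{R+q}{q}.$$
Let $k_j$ be the count vector at position $j$. The *profile* is $n_k=\#\{j:k_j=k\}$, and $\hat\pi=n/N$. There are $T=\binom{N+d-1}{d-1}\le(N+1)^{d-1}$ profiles.

Write $P^k=\prod_xP(x)^{k(x)}$. Given the seed, the probability of a history compatible with the sampling rule is
$$\mathsf L_{\mathbf P}=\frac1{N!}\sum_{\sigma}\prod_{j=1}^NP_{\sigma(j)}^{k_j},\tag{1}$$
where $\sigma$ ranges over permutations. This depends on the history only through its profile.

**Tilted-Mixture $e$-Process.** For a probability vector $\pi$ on $\mathcal K$ and $\lambda\ge0$, define
$$\Phi_\lambda(\pi)=\max_H\sum_k\pi_k\log\int P^ke^{-\lambda m(P)}\,dH(P),\qquad V(\pi)=\min_{\lambda\ge0}\Phi_\lambda(\pi),\tag{2}$$
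where $H$ ranges over probability measures on the set of laws on $\mathcal X$. The objective is concave in $H$ and convex in $\lambda$. Our statistic and $e$-process are
$$\Lambda_t=\exp\{N[\Phi_0(\hat\pi_t)-V(\hat\pi_t)]\},\qquad E_t=\Lambda_t/T^2.\tag{3}$$
For complete replicates, Appendix A gives a calibration that does not depend on $N$.

**Confidence Graph.** Compute (3) for every direction and certify an edge when its process reaches $L(L-1)/\alpha$. Theorem 1 and a union bound control the family-wise error rate at level $\alpha$ over all queries.

## 5 Theoretical Analysis

**Assumption 1.** The set $\mathcal X$ is finite and $\phi$ takes a negative value. Each query of unit $i$ returns a fresh, independent draw from $P_i$. The units are anonymous, and each is queried at most $R$ times.

All proofs are in Appendix B. The first result explains (2).

**Proposition 1.** Under Assumption 1, every profile satisfies
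$$2^{-Rd}e^{NV(\hat\pi)}\ \le\ \max_{\mathbf P\text{ null}}\mathsf L_{\mathbf P}\ \le\ Te^{NV(\hat\pi)}.\tag{4}$$
Moreover, for every benchmark and every $\lambda\ge0$, with $G_N=N^{-1}\sum_i\delta_{P_i}$,
$$\mathsf L_{\mathbf P}\le T\,e^{\lambda\sum_im(P_i)}\prod_{j=1}^N\int P^{k_j}e^{-\lambda m(P)}\,dG_N(P).\tag{5}$$

**Theorem 1.** Suppose Assumption 1 holds. Fix any sampling rule and let $C_N=2^{Rd}T^4$.

1. $(E_t)$ is an $e$-process. In particular, $\mathbb P(\sup_tE_t\ge1/\alpha)\le\alpha$ on every null benchmark.
2. For every $e$-process $(E'_t)$, every benchmark and every $\varepsilon>0$,
$$\mathbb P\big(\exists t:\ E'_t\ge C_NE_t/\varepsilon\big)\le\varepsilon .$$
3. On every benchmark, a procedure valid at level $\alpha'$ certifies at a time when $E_t<1/\alpha$ with probability at most $C_N\alpha'/\alpha$.

For fixed $q$ and $R$, the loss in log-evidence is therefore $O(\log N)$. This order cannot be improved in general.

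**Proposition 2.** Let $\mathcal X=\{-1,1\}$ and $\phi(x)=x$, and query each unit once. There is a constant $c_0>0$ with the following property for all large $N$. For every $e$-value $E'$, there are a benchmark and an $e$-value $E''>0$ on that benchmark with $\mathbb P(E''\ge c_0N^{1/3}E')\ge1/2$.

We next compute the optimal evidence and optimize the sampling rule.

**Assumption 2.** As $N\to\infty$, the objects $\mathcal X,\phi,R$ are fixed, and $G_N$ converges weakly to a population $G$ that gives positive mass to fully supported laws. The levels satisfy $N^{-1}\log(1/\alpha_N)\to c\in(0,\infty)$.

Put $g(k)=\int P^k\,dG>0$ and
$$J(\pi)=\sum_k\pi_k\log g(k)-V(\pi).$$
Lemma 1 identifies $-V$ as the value of a rate–distortion problem: it minimizes mutual information plus log-loss, subject to the null constraint.

A *unit rule* $\rho\in[0,1]^{\mathcal K}$ queries a unit again with probability $\rho_k$ when its counts are $k$, with $\rho_k=0$ for $|k|=R$. On a unit with law $P$, the rule stops at $k$ with probability $\omega_\rho(k)P^k$, where $\omega_\rho$ does not depend on $P$. Let $\pi_\rho(k)=\omega_\rho(k)g(k)$. Write $\omega_r$ and $\pi_r$ for the rule that makes exactly $r$ queries. Define
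$$K(B)=\max\Big\{J(\pi_\rho):\sum_k|k|\,\pi_\rho(k)\le B\Big\},\qquad K_r=J(\pi_r).\tag{6}$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

1. *Adaptive evaluation.* Let $0<B\le R$. If $c>K(B)$, every sequence of procedures valid at levels $\alpha_N$ certifies within $BN$ queries with probability tending to $0$. If $c<K(B)$, then under a sampling rule that does not depend on $G$, the process $E_t$ reaches $1/\alpha_N$ within $BN$ queries with probability tending to $1$.
2. *Complete replicates.* For $r\le R$ complete replicates, the same dichotomy holds with threshold $K_r$.
3. *Factorization.* For every unit rule $\rho$,
$$J(\pi_\rho)=\max_{\lambda\ge0,\ f\ge0}\Big\{\sum_k\pi_\rho(k)\log f(k)\ :\ \sum_k\omega_\rho(k)P^kf(k)\le e^{\lambda m(P)}\ \text{for all }P\Big\}.\tag{7}$$

If $\rho$ is run independently on all units and $(\lambda,f)$ is feasible in (7), then $\prod_jf(k_j)$ has null expectation at most $\exp\{\lambda\sum_im(P_i)\}\le1$. This is a factorized $e$-value with the same stake on every unit. Thus, once $G$ is known, neither adaptivity across units nor a statistic that couples them improves the exponent. This extends the case for proportional stakes in Gao et al. (2026) from their construction to all procedures.

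Part 2 applies to all directions at once. For fixed $L$, our graph asymptotically contains every edge with $K_r>c$, and no valid graph contains an edge with $K_r<c$.

Finally, we compare $K_r$ with two other exponents. The change-of-measure exponent per replicate, for an evaluator who knows each unit's law, is
$$K^{\rm lab}(G)=\inf\Big\{\int\mathrm{KL}(P\|Q_P)\,dG:\ \int m(Q_P)\,dG\le0\Big\},$$
with the infimum over measurable maps $P\mapsto Q_P$. Let $\hat P_k(x)=g(k+1_x)/g(k)$ be the predictive law after counts $k$, where $1_x$ is a unit vector. Let $\hat G_s$ be the distribution of $\hat P_k$ when $k\sim\pi_{s-1}$, and put
$$K_r^{\rm sm}=\sum_{s=1}^rK^{\rm lab}(\hat G_s).$$

**Theorem 3.** Suppose Assumptions 1 and 2 hold, $1\le r\le R$, and $\delta=\int m\,dG>0$.

1. $K_r\le rK^{\rm lab}(G)$. The inequality is strict if $q=2$ and $G$ is carried by fully supported laws and is not a point mass.
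2. Let $M_0=1$, and let $(M_s)$ be a nonnegative supermartingale over complete replicates on every unshuffled null benchmark. If $c>K^{\rm sm}_r$, then $\mathbb P(\max_{s\le r}M_s\ge1/\alpha_N)\to0$ on the shuffled benchmarks.
3. Fix $G$ and $r\ge2$, and let $\delta\downarrow0$ by shifting $\phi$ by a constant. With $\sigma^2=\int\mathrm{Var}_P(\phi)\,dG$ and $v_s=\int\mathrm{Var}_P(\phi)\,d\hat G_s$,
$$K_r=\frac{r\delta^2}{2\sigma^2}+O(\delta^3),\qquad K_r^{\rm sm}\le\frac{\delta^2}2\sum_{s=1}^r\frac1{v_s}+O(\delta^3).$$

By the law of total variance, $v_s\ge\sigma^2$ and $v_1=\sigma^2+\mathrm{Var}_G(m(P))$. So when unit means vary and the gap is small, every such supermartingale is strictly suboptimal from the second replicate on. This covers BB-EDGE without pilot data, for any predictions and stakes.

## 6 A Worked Example

Let the outcome be $x\in\{0,1\}$, with $\phi(x)=x-\tfrac12+\delta$. Let the success probabilities follow $\mathrm{Beta}(\kappa/2,\kappa/2)$. Small $\kappa$ describes a benchmark on which most items are almost always solved or almost always failed.

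After $s-1$ runs with posterior mean $\hat p$, the posterior expectation of $p(1-p)$ is $\hat p(1-\hat p)(\kappa+s-1)/(\kappa+s)$. Hence $\sigma^2/v_s=1-1/(s+\kappa)$. In units of $\delta^2/(2\sigma^2)$, and up to $O(\delta)$, Theorem 3 says that $r\ge2$ replicates contain evidence $r$, while a supermartingale extracts at most
$$r-\sum_{s=1}^r\frac1{s+\kappa}.$$
As $\kappa\to0$, this deficit approaches the $r$th harmonic number. At $r=2$ that is three quarters of the evidence.

For $\kappa=1/20$ we have $\sum_{s\le4}(s+\kappa)^{-1}>2.01$, so $K_4^{\rm sm}<K_2$ for small $\delta$. Choose $c$ between them. With probability tending to one, (3) certifies after two replicates, while any supermartingale in Theorem 3 has not certified after four.

## 7 Conclusion

For discrete scores and anonymous independent units, a tilted mixture likelihood measures the evidence in a fixed-benchmark evaluation to within $O(\log N)$. It gives exact exponents for complete and adaptive evaluation. Factorizing over units loses nothing in the exponent, whereas requiring a supermartingale over replicates can.

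**Limitation.** The optimality statements are informative when $\log(1/\alpha)$ is large compared with $d(\log N+R)$. They do not identify the best constants at a fixed level, and we report no experiments. Continuous scores, unequal weights, dependence between units and item-specific side information are not covered.

## References

- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* 66.
- Anari, N., Charikar, M., Shiragur, K., Sidford, A. (2021). The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. *COLT*.
- Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* 18.
- Blum, A., Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning* 35.
- Chen, W.-N., Wang, I-H. (2019). Anonymous heterogeneous distributed detection. *IEEE Trans. Inf. Theory* 65.
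- Cheng, Y., et al. (2026). Cost-efficient LLM evaluation: a framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140.
- Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- Cover, T. (1991). Universal portfolios. *Math. Finance* 1.
- Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Gao, H., Zhang, S., Xie, Z., Jing, B., Zhou, W., Liu, Y. (2026). Anytime-valid LLM leaderboards via benchmark-weighted and block-factorized $e$-processes. arXiv:2609.32248.
- Garivier, A., Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Gurvits, L. (2008). Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.* 15.
- Hait, S. (2026). Target-aware sequential inference: pooled versus stratified anytime-valid designs. arXiv:2609.37873.
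- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36.
- Hsu, C.-Y., Shekhar, S. (2026). Efficient sequential evaluation of large language models. arXiv:2607.17409.
- Lee, J., Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- Ramdas, A., Ruf, J., Larsson, M., Koolen, W. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.* 141.
- Spertus, J., Sridhar, M., Stark, P. (2024). Sequential stratified inference for the mean. arXiv preprint.
- Wasserman, L., Ramdas, A., Balakrishnan, S. (2020). Universal inference. *PNAS* 117.
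- Waudby-Smith, I., Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B* 86.
- Ye, K. (2026). Variance-adaptive confidence regions for fixed-benchmark binomial mixtures, with application to LLM evaluation. arXiv:2611.21266.

# Appendix

## A Anytime-Valid Inference at Complete Replicates

At replicate boundaries, validity needs no shuffling, no cap $R$ and no penalty depending on $N$. The next result is an analogue, for heterogeneous units, of the multinomial bound of Agrawal (2020).

**Proposition 3.** Suppose $\mathcal X$ is finite, $\phi$ takes a negative value, and queries are independent. Let $\Lambda^{(r)}$ be the statistic in (3) after $r$ complete replicates, and let $d_r=\binom{r+q-1}{q-1}$. Define
$$\tilde E_r=\frac{\Lambda^{(r)}}{r(r+1)\,(9d_r)^{d_r-1}\,(d_r+1+\log\Lambda^{(r)})^{d_r+1}}.$$
Then $\mathbb E\sup_{r\ge1}\tilde E_r\le1$ on every null benchmark.

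## B Proofs

Fix a fully supported law $P^\circ$ with $m(P^\circ)<0$. Terms with zero weight are omitted from sums.

### B.1 The rate–distortion form

A *list* for $\pi$ is a finite family $(h_l,P_l,\gamma_l)$ of weights $h_l\ge0$, laws $P_l$ on $\mathcal X$ and probability vectors $\gamma_l$ on $\mathcal K$, with $\sum_lh_l\gamma_l=\pi$. Its *value* is
$$\sum_lh_l\sum_k\gamma_l(k)\log\frac{P_l^k\,\pi_k}{\gamma_l(k)}.$$
This is the expected log-likelihood minus the mutual information between $l$ and $k$, so it is at most zero. A list is *null* if $\sum_lh_lm(P_l)\le0$.

**Lemma 1.** The minimum in (2) is attained, and $V(\pi)$ is the supremum of the values of null lists. Lists with at most $d+1$ terms suffice. The function $V$ is continuous.

*Proof.* Concatenating rescaled lists shows that the pairs $(\sum_lh_lm(P_l),\text{value})$ with finite value form a convex set. The one-term list $(1,P^\circ,\pi)$ has finite value and satisfies the constraint strictly. By Lagrange duality, the constrained supremum equals
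$$\min_{\lambda\ge0}\ \sup_{\text{lists}}\Big[\text{value}-\lambda\sum_lh_lm(P_l)\Big].$$

Jensen's inequality for each $k$, with weights $h_l\gamma_l(k)/\pi_k$, bounds the bracket by $\sum_k\pi_k\log\sum_lh_lP_l^ke^{-\lambda m(P_l)}\le\Phi_\lambda(\pi)$.

Conversely, by compactness and Carathéodory's theorem, (2) has a finitely supported maximizer $H=\sum_la_l\delta_{P_l}$. Put $z_k=\sum_la_lP_l^ke^{-\lambda m(P_l)}$, and define a list by
$$h_l\gamma_l(k)=\pi_ka_lP_l^ke^{-\lambda m(P_l)}/z_k .$$
Its bracket equals $\sum_k\pi_k\log z_k+\mathrm{KL}(h\|a)\ge\Phi_\lambda(\pi)$. This proves the identity.

With the pairs $(P_l,\gamma_l)$ fixed, optimizing $h$ is a bounded linear program with $d$ equalities and one inequality. An optimal vertex has at most $d+1$ positive coordinates.

For continuity, note that $\Phi_0\le0$ and $\Phi_\lambda\ge R\log\min_xP^\circ(x)+\lambda|m(P^\circ)|$. So $\lambda$ may be restricted to a bounded interval that does not depend on $\pi$. Restricting $H$ to the form $(1-\eta)H'+\eta\delta_{P^\circ}$ changes $\Phi_\lambda$ by at most $-\log(1-\eta)$ and makes all logarithms in (2) uniformly bounded. Thus $V$ is a uniform limit of Lipschitz functions. ∎

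### B.2 Proof of Proposition 1

*Upper bounds.* Let $A_{ik}=P_i^ke^{-\lambda m(P_i)}$ and $z_k=N^{-1}\sum_iA_{ik}$, for those $k$ with $n_k>0$. If one of these $z_k$ vanishes, then $\mathsf L_{\mathbf P}=0$. Otherwise, by (1), $e^{-\lambda\sum_im(P_i)}\mathsf L_{\mathbf P}$ equals $\prod_kn_k!/N!$ times the coefficient of $\prod_ky_k^{n_k}$ in
$$\prod_i\sum_kA_{ik}y_k .$$
At $y_k=\hat\pi_k/z_k$, the AM–GM inequality bounds this polynomial by $(\sum_kz_ky_k)^N=1$. Its coefficients are nonnegative, so
$$e^{-\lambda\sum_im(P_i)}\mathsf L_{\mathbf P}\le\Big(\frac{N!}{\prod_kn_k!}\prod_k\hat\pi_k^{n_k}\Big)^{-1}\prod_kz_k^{n_k}.$$
The quantity in parentheses is at least $1/T$, because $n$ is a mode of the multinomial law with parameters $(N,n/N)$. This proves (5). For null $\mathbf P$, minimizing over $\lambda$ gives the upper bound in (4).

*Lower bound.* We use the van der Waerden bound in the form given by Gurvits (2008): every nonnegative $N\times N$ matrix $A$ satisfies
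$$\frac{\operatorname{per}A}{N!}\ge N^{-N}\inf_{y>0}\frac{\prod_i\sum_jA_{ij}y_j}{\prod_jy_j}.\tag{8}$$

By Lemma 1, choose a null list for $\hat\pi$ with at most $d+1$ terms and value $v$, where $Nv\ge NV(\hat\pi)-d\log2$. Partition $[0,N]$ into consecutive intervals of lengths $Nh_l$. Let $w_{il}$ be the length of the overlap between interval $l$ and $[i-1,i]$, and set
$$Q_i=\sum_lw_{il}P_l .$$
Since $m$ is linear, $\mathbf Q$ is null. The partition has at most $d$ interior endpoints, and a probability vector with $a$ positive entries has entropy at most $(a-1)\log2$. Therefore
$$\sum_{i,l}w_{il}\log w_{il}\ge-d\log2 .$$

Keeping only the diagonal terms in the expansion of $Q_i^k$ gives $Q_i^k\ge\sum_lw_{il}^RP_l^k$. This also holds for $k=0$. Define
$$b_{ilj}=\frac{w_{il}\,\gamma_l(k_j)}{N\hat\pi_{k_j}}.$$
Then $\sum_jb_{ilj}=w_{il}$ and $\sum_{i,l}b_{ilj}=1$. For any $y>0$, apply weighted AM–GM over $(l,j)$ for each $i$:
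$$\begin{aligned}\sum_i\log\sum_jQ_i^{k_j}y_j&\ge\sum_{i,l,j}b_{ilj}\log\frac{w_{il}^RP_l^{k_j}y_j}{b_{ilj}}\\&=(R-1)\sum_{i,l}w_{il}\log w_{il}+Nv+N\log N+\sum_j\log y_j .\end{aligned}$$
By (8), $\mathsf L_{\mathbf Q}\ge2^{-(R-1)d}e^{Nv}\ge2^{-Rd}e^{NV(\hat\pi)}$. ∎

### B.3 Proof of Theorem 1

*Validity.* The moment vectors $z=(\int P^kdH)_{k\in\mathcal K}$ form a compact convex set $\mathcal M$ of some dimension $D\le d-1$. Let $U_t$ be the average of $\prod_jz_{k_j}$ under the uniform law on $\mathcal M$. Since $\sum_xz_{k+1_x}=z_k$, summing $U_{t+1}$ over the next outcome gives $U_t$. Hence $U_t/\mathsf L_{\mathbf P}$ is a nonnegative supermartingale under $\mathbf P$, with initial value one.

Let $z^*$ maximize the product, so that its value there is $e^{N\Phi_0(\hat\pi_t)}$. On the set $(1-u)z^*+u\mathcal M$, which has relative volume $u^D$, the product is at least $(1-u)^Ne^{N\Phi_0(\hat\pi_t)}$. Therefore
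$$U_t\,e^{-N\Phi_0(\hat\pi_t)}\ge\int_0^1u^DN(1-u)^{N-1}du=\binom{N+D}{D}^{-1}\ge\frac1T .$$
Together with (4), this gives $E_t\le U_t/\mathsf L_{\mathbf P}$ for every null $\mathbf P$. Optional stopping and Ville's inequality prove part 1.

*Optimality.* For each of the $T$ profiles, choose a null benchmark attaining the maximum in (4). Let $\bar{\mathbb Q}$ be the uniform mixture of the corresponding shuffled experiments. Its likelihood satisfies, on every history,
$$\bar{\mathsf L}\ge T^{-1}2^{-Rd}e^{NV(\hat\pi_t)}.\tag{9}$$
By (5) with $\lambda=0$, every benchmark has $\mathsf L_{\mathbf P}\le Te^{N\Phi_0(\hat\pi_t)}$. So
$$\mathsf L_{\mathbf P}\le C_NE_t\,\bar{\mathsf L}.$$

Let $\nu$ be the first time at which $E'_t\ge C_NE_t/\varepsilon$. At that time $\mathsf L_{\mathbf P}\le\varepsilon E'_\nu\bar{\mathsf L}$. Hence
$$\mathbb P(\nu<\infty)\le\varepsilon\,\mathbb E_{\bar{\mathbb Q}}[E'_\nu\mathbf 1\{\nu<\infty\}]\le\varepsilon,$$
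which is part 2. The event in part 3 has $\bar{\mathbb Q}$-probability at most $\alpha'$. On it, the likelihood ratio at the certification time is at most $C_N/\alpha$. ∎

### B.4 Proof of Theorem 2

Let $g_N(k)=\int P^kdG_N$, so that $g_N\to g$. By (5) with $\lambda=0$,
$$\mathsf L_{\mathbf P}\le T\prod_jg_N(k_j).\tag{10}$$
The product is the likelihood of the *population experiment*, in which the unit laws are drawn independently from $G_N$. Combining (9) and (10) gives, uniformly over histories,
$$N^{-1}\log(\mathsf L_{\mathbf P}/\bar{\mathsf L})\le J(\hat\pi)+o(1).\tag{11}$$

*Converse in part 1.* Stop the procedure when it certifies or exhausts its budget. Let $Nu_k$ be the number of queries made to units whose current counts were $k$. Let $Nu_{k,x}$ be the number of those queries that returned $x$.

In the population experiment, $N[u_{k,x}-u_kg_N(k+1_x)/g_N(k)]$ is a stopped martingale with at most $NR$ increments, each bounded by one. By Azuma's inequality, its absolute value exceeds $N^{2/3}$ with probability at most $2\exp\{-N^{1/3}/(2R)\}$. By (10), the same event on the actual benchmark has probability at most $T$ times as large, which still tends to zero.

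Every unit that reaches $k$ either ends there or is queried again. So, with probability tending to one,
$$\hat\pi_k+u_k=\mathbf 1\{k=0\}+\sum_{x:\,k(x)>0}u_{k-1_x}\frac{g(k)}{g(k-1_x)}+o(1)\quad\text{for all }k.\tag{12}$$
Also $0\le u_k\le1$, $u_k=0$ for $|k|=R$, and $\sum_k|k|\hat\pi_k\le B$.

Consider an exact solution $(\pi,u)$ of these relations. Put $\rho_k=u_k/(\pi_k+u_k)$, with $0/0=0$. By induction on $|k|$, $\pi_k+u_k$ is the probability that $\rho$ reaches $k$ on a unit drawn from $G$. Thus $\pi=\pi_\rho$ and $J(\pi)\le K(B)$.

Compactness and continuity of $J$ now give $J(\hat\pi)\le K(B)+\varepsilon$ with probability tending to one, for each $\varepsilon>0$. The procedure certifies with $\bar{\mathbb Q}$-probability at most $\alpha_N$, so (11) yields
$$\mathbb P(\text{certify})\le\alpha_Ne^{N(K(B)+2\varepsilon)}+o(1).$$
This tends to zero when $2\varepsilon<c-K(B)$.

*Achievability in part 1.* Query the first $\lceil\sqrt N\rceil$ positions $R$ times each. Choose one of these records at random and reorder it at random. Let $\hat g(k)$ be the probability that it begins with a given sequence having counts $k$. Then $\hat g=g_N+O_{\mathbb P}(N^{-1/4})$, and $\omega_\rho\hat g$ is a probability vector for every $\rho$.

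Let $\hat\rho$ solve (6) with $\hat g$ in place of $g$ and $B-N^{-1/8}$ in place of $B$. By Lemma 1, the estimated objective and cost converge in probability, uniformly in $\rho$. Multiplying $\rho_0$ by $1-\eta$ multiplies the cost by $1-\eta$ and changes $J(\pi_\rho)$ continuously. Hence $J(\pi_{\hat\rho})\ge K(B)-o_{\mathbb P}(1)$.

Run $\hat\rho$ independently on the remaining units. Given the ordering and the initial records, their records are independent, so the final profile is
$$\hat\pi=\omega_{\hat\rho}\,g_N+O_{\mathbb P}(N^{-1/2}).$$
The budget is therefore respected with probability tending to one. Taking $H=G$ in $\Phi_0$ gives
$$N^{-1}\log E_t\ge J(\hat\pi)-o(1)\ge K(B)-o_{\mathbb P}(1),$$
which exceeds $c$ with probability tending to one.

*Part 2.* After $r$ complete replicates, $\hat\pi\to\pi_r$ in probability. Certification at any earlier time is determined by this history. The converse follows from (11) as above, and achievability follows by taking $H=G$.

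*Part 3.* Write $\pi=\pi_\rho$. Given $\lambda$, let $H$ attain $\Phi_\lambda(\pi)$, and put $z_k=\int P^ke^{-\lambda m(P)}dH$. If $(\lambda,f)$ is feasible, Jensen's inequality gives
$$\sum_k\pi_k\log\frac{f(k)z_k}{g(k)}\le\log\sum_k\omega_\rho(k)f(k)z_k\le0 .$$
So $\sum_k\pi_k\log f(k)\le\sum_k\pi_k\log g(k)-\Phi_\lambda(\pi)\le J(\pi)$.

Now let $\lambda$ attain $V(\pi)$. The derivative of the objective in (2) from $H$ towards $\delta_P$ is nonpositive, which says
$$\sum_k\pi_kP^ke^{-\lambda m(P)}/z_k\le1\quad\text{for every }P.$$
Thus $f(k)=g(k)/z_k$ on the support of $\pi$, and $f=0$ elsewhere, is feasible and attains $J(\pi)$. ∎

### B.5 Proof of Theorem 3

*Part 1.* Let $(\lambda,f)$ attain (7) for $r$ queries, and write $\mathbb E_P$ for expectation over one unit with law $P$. For all $P$ and $Q$, the Gibbs variational inequality gives
$$\mathbb E_P\log f\le r\,\mathrm{KL}(P\|Q)+\log\mathbb E_Qf\le r\,\mathrm{KL}(P\|Q)+\lambda m(Q).\tag{13}$$
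Therefore
$$K_r\le\int\min_Q\,[\,r\,\mathrm{KL}(P\|Q)+\lambda m(Q)\,]\,dG\le rK^{\rm lab}(G).$$

Suppose equality holds, $q=2$, and $G$ is carried by fully supported laws. Pinsker's inequality and $\delta>0$ give $K^{\rm lab}(G)>0$, so $\lambda>0$. For $G$-almost every $P$, both inequalities in (13) are equalities at the minimizing $Q$. Hence $f(k)=e^{\lambda m(Q)}P^k/Q^k$ for $|k|=r$.

With $\theta=\lambda/r$, the first-order condition for $Q$ is $P(x)/Q(x)=1+\theta(\phi(x)-m(Q))$. For the two letters $x,x'$ it follows that
$$f(r1_x)^{1/r}-f(r1_{x'})^{1/r}=\theta e^{\theta m(Q)}\,[\phi(x)-\phi(x')].$$
So $f$ determines $m(Q)$, hence $Q$, and hence $P$. Thus $G$ is a point mass.

*Part 2.* Fix $\varepsilon>0$. For each $s\le r$, choose fully supported laws $Q_k$, $|k|=s-1$, such that
$$\sum_k\pi_{s-1}(k)\,m(Q_k)<0,\qquad\sum_k\pi_{s-1}(k)\,\mathrm{KL}(\hat P_k\|Q_k)\le K^{\rm lab}(\hat G_s)+\varepsilon .$$
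They are obtained by mixing a nearly optimal choice with a small multiple of $P^\circ$.

Define a law $\mathbb Q^*$ on score tables one replicate at a time. If the current counts satisfy $\sum_jm(Q_{k_j})\le0$, position $j$ draws independently from $Q_{k_j}$. Otherwise all positions draw independently from $P^\circ$.

Each conditional law is that of a fully supported null benchmark. Every history has positive probability under such a benchmark, so the supermartingale inequality for that benchmark holds at every history. Hence $M$ is a supermartingale under $\mathbb Q^*$, and
$$\mathbb Q^*\Big(\max_{s\le r}M_s\ge1/\alpha_N\Big)\le\alpha_N .$$

On the actual benchmark, the fraction of units with any given outcome sequence converges in probability to $g(k)$, where $k$ is the count vector of that sequence. So the first case applies at every step, with probability tending to one. Since $g(k)$ is the product of the successive predictive probabilities, (10) gives
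$$N^{-1}\log\frac{\mathsf L_{\mathbf P}}{\mathbb Q^*(\text{table})}\le K^{\rm sm}_r+r\varepsilon+o_{\mathbb P}(1).$$
Changing measure, with $r\varepsilon<c-K_r^{\rm sm}$, proves the claim.

*Part 3.* Let $Q_P\propto Pe^{-\theta\phi}$. Uniformly in $P$,
$$m(Q_P)=m(P)-\theta\,\mathrm{Var}_P(\phi)+O(\theta^2),\qquad\mathrm{KL}(P\|Q_P)=\tfrac12\theta^2\,\mathrm{Var}_P(\phi)+O(\theta^3).$$
For a population with mean $\delta$ and average variance $v>0$, some $\theta=\delta/v+O(\delta^2)$ is feasible. Its exponent $K^{\rm lab}$ is therefore at most $\delta^2/(2v)+O(\delta^3)$. The populations $G$ and $\hat G_s$ all have mean $\delta$. With part 1, this gives both upper bounds.

For the lower bound, fix a constant $A$ with $\psi=\phi+A\ge0$. Let $\bar\psi$ be the mean of a unit's $r$ values of $\psi$. Let $W$ be the mean of $\psi(x_s)\psi(x_t)$ over $s\ne t$. Put
$$f=e^{-\lambda A}\big(1+\lambda\bar\psi+\tfrac12\lambda^2W\big).$$
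With $y=\lambda(m(P)+A)\ge0$, we have $\mathbb E_Pf=e^{-\lambda A}(1+y+y^2/2)\le e^{\lambda m(P)}$. So $f$ is feasible in (7). Since $\mathbb E_P[\bar\psi^2-W]=\mathrm{Var}_P(\phi)/r$,
$$\int\mathbb E_P\log f\,dG=\lambda\delta-\frac{\lambda^2\sigma^2}{2r}+O(\lambda^3).$$
Take $\lambda=r\delta/\sigma^2$. ∎

### B.6 Proof of Proposition 3

Fix $r$ and a null benchmark, and write $d=d_r$ in this proof. The count vectors are independent, with laws $p_i(k)=\omega_r(k)P_i^k$ on $d$ points. For a profile $n$ of positive probability, let $(p_i')$ attain
$$I(n)=\min\Big\{\sum_i\mathrm{KL}(p'_i\|p_i):\ \sum_ip_i'=n\Big\}.$$
Lemma 1, applied to the null list $(1/N,P_i,p'_i)$, gives
$$NV(\hat\pi)\ge-I(n)+\sum_kn_k\log\frac{\hat\pi_k}{\omega_r(k)}\ge-I(n)+N\Phi_0(\hat\pi).$$
The last step holds because $\omega_r(k)\int P^kdH$ is a probability vector for every $H$. Thus $0\le\log\Lambda^{(r)}\le I(n)$.

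By Csiszár (1975), if $p'$ minimizes $\mathrm{KL}(\cdot\|p)$ over a convex set containing $\mu$, then $\mathrm{KL}(\mu\|p)\ge\mathrm{KL}(\mu\|p')+\mathrm{KL}(p'\|p)$. Apply this to the arrays divided by $N$, taking for $\mu$ the point masses at an outcome with profile $n$. Summing over such outcomes gives
$$\mathbb P(n)e^{I(n)}\le\mathbb P'(n),$$
where $\mathbb P'$ is the product of the $p'_i$. We claim that, for $x\ge1$,
$$\sum_{n:\,I(n)\le x}\mathbb P(n)e^{I(n)}\le(9dx)^{d-1}.\tag{14}$$

Put $W_{kk'}=\sum_ip_i(k)p_i(k')$, and define $W'$ from $p'$ in the same way. Fix a maximum-weight spanning tree for $W$ on the $d$ points. If $I(n)\le x$, the numbers $\epsilon_i=\|\sqrt{p_i'}-\sqrt{p_i}\|_2$ satisfy $\sum_i\epsilon_i^2\le x$. The triangle inequality then gives
$$\sqrt{W'_e}\ge u_e:=(\sqrt{W_e}-\sqrt{2x})_+\quad\text{for each tree edge }e.$$

*Probability of one profile.* Under $\mathbb P'$, the characteristic function of the profile has modulus at most
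$$\exp\Big\{-\sum_{k<k'}W'_{kk'}\big(1-\cos(t_k-t_{k'})\big)\Big\}.$$
Keep only the tree edges and apply Fourier inversion. Differences along tree edges are independent and uniform on the circle, and $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$. Hence
$$\mathbb P'(n)\le\prod_e\min\{1,(W'_e)^{-1/2}\}\le\prod_e\min\{1,1/u_e\}.\tag{15}$$

*Number of profiles.* Deleting a tree edge $e$ separates a set $S_e$ from its complement. Let $a_i=p_i(S_e)$. Every pair across this cut has weight at most $W_e$, so $\sum_ia_i(1-a_i)\le d^2W_e/4$. Also
$$|p_i'(S_e)-a_i|\le\epsilon_i^2+2\epsilon_i\sqrt{\min(a_i,1-a_i)} .$$
By Cauchy–Schwarz, $n(S_e)$ is within $x+d\sqrt{2xW_e}$ of $\sum_ia_i$. So it takes at most
$$1+2x+4dx+2d\sqrt{2x}\,u_e$$
values. This number times $\min\{1,1/u_e\}$ is at most $9dx$. The $d-1$ cut sums and the total $N$ determine $n$, so (14) follows.

The function $x\mapsto e^x/(d+1+x)^{d+1}$ is increasing on $[0,\infty)$. Splitting according to $j-1\le I<j$ gives
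$$\mathbb E\,\frac{\Lambda^{(r)}}{(d+1+\log\Lambda^{(r)})^{d+1}}\le\sum_{j\ge1}\frac{(9dj)^{d-1}}{(d+j)^{d+1}}\le(9d)^{d-1}.$$
Thus $\mathbb E\tilde E_r\le1/(r(r+1))$. Summing over $r$ completes the proof. ∎

### B.7 Proof of Proposition 2

Let $S$ be the sum of the $N$ outcomes. Let $a(u)$ be the expectation of $E'$ on a shuffled deterministic benchmark with $S=u$. This is also its conditional expectation given $S=u$ under fair coins. Fair coins are null, so $\mathbb E\,a(S)\le1$ under them. They also give $\mathbb P(S\ge\sqrt N)\ge1/7$ for large $N$. Hence some attainable $u\ge\sqrt N$ has $a(u)\le7$. On that deterministic benchmark, $E'\le14$ with probability at least $1/2$.

Now take any null benchmark and let $v=\mathrm{Var}(S)$. Chebyshev's inequality gives $\mathbb P(S=u)\le v/N$. The Fourier bound in (15), with two points, gives $\mathbb P(S=u)\le2/\sqrt v$. Therefore $\mathbb P(S=u)\le(4/N)^{1/3}$, and
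$$E''=(N/4)^{1/3}\,\mathbf 1\{S=u\}$$
is an $e$-value. It equals $(N/4)^{1/3}$ on the chosen benchmark, which proves the claim with $c_0=4^{-1/3}/14$. ∎
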